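# Categorized Bandits with Slate-Level Feedback: Near-Optimal Regret via Separable Concave Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage recommendation, each of $N$ experts ranks the items of one category, and an aggregator fills a slate of $K$ items from the tops of these lists. We study the aggregator's problem when it observes only the total reward of the slate. Suppose that the rankings agree with the mean rewards, and that there are at least two lists and $2K$ items. For rewards in $[0,1]$ that may be correlated across items, we show that the minimax regret over $T$ rounds is $\min\{KT,\,K\sqrt{N\min\{N,K\}T}\}$ up to logarithmic factors, however long the lists are. A polynomial-time algorithm attains this rate even if an oblivious adversary changes the means in every round.

The result follows from a general theorem. Consider bounded concave rewards that are sums of $N$ Lipschitz functions of one coordinate each, on any convex subset of $[0,1]^N$. We achieve regret $\tilde O(N\sqrt T)$, although not efficiently for every domain. This is the optimal worst-case rate even for linear rewards, whereas general convex bandit theory gives $\tilde O(N^{5/2}\sqrt T)$. For long horizons, we also determine the optimal rates, up to logarithms, for independent stationary rewards and for imperfect rankings.

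## 1 INTRODUCTION

Large recommender systems often delegate each category to an expert that ranks its items. An aggregator then decides how many items to display from each list. Chowdhury et al. [2023] modelled this decision as a combinatorial bandit in which every displayed item reveals its own reward. They showed that the rankings improve the gaps that enter the regret bound.

Many rewards, such as time spent on a page, are recorded only for the slate as a whole. We ask what the rankings are worth under this weaker feedback.

A correct ranking makes the value of a list concave in the number of items taken from it. The aggregator therefore maximizes a sum of $N$ concave functions under a budget constraint. Without the constraint, it could run one learner per list and treat the other lists as noise. With the constraint, the lists cannot be varied independently, and their contributions to the total are confounded. We show that this costs only logarithmic factors, under any convex constraint.

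**Contributions.** Let $M$ be the length of a list and $r=\min\{N,K\}$.

1. For bounded separable concave rewards with Lipschitz components, on any convex subset of $[0,1]^N$, we obtain regret $\tilde O(\sqrt{NT\log|\Pi|})$ against any finite policy class $\Pi$ (Theorem 1). Against the best fixed point, this gives $\tilde O(N\sqrt T)$ (Corollary 1).
2. For correctly ranked lists, we obtain regret $\tilde O(K\sqrt{NrT})$ in polynomial time (Corollary 2). For stationary rewards that are independent across items, a second, inefficient algorithm has regret $\tilde O(\sqrt{KNrT}+KNr)$ (Theorem 2).
3. If $N\ge2$ and $MN\ge 2K$, these two bounds are optimal up to logarithms for $T\ge Nr$ and $T\ge KNr$, respectively (Theorem 3).
4. For imperfect rankings with a known bound on their error, we find the minimax regret up to logarithms when $M\ge K$ and $T\ge NK^3$ (Theorem 4).

The table compares our bound for correct rankings with the best bounds that we know how to deduce from earlier work.

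| Approach | Regret, up to logarithms |
|---|---|
| Linear bandit over all $K$-subsets | $K\sqrt{MNKT}$ |
| Linear bandit over slates of list prefixes | $K\sqrt{MNrT}$ |
| Convex bandit with rounding | $KN^{5/2}\sqrt T$ |
| The same, for stationary means | $KN^{3/2}\sqrt T$ at best |
| **This paper** | $K\sqrt{NrT}$ |

### 1.1 RELATED WORK

**Combinatorial and categorized bandits.** Chowdhury et al. [2023] build on the semi-bandit analysis of Kveton et al. [2015]. Jedor et al. [2019] assume an order between categories rather than within them. The first two rows of the table follow from the linear bandit bounds of Bubeck et al. [2012]. Oki and Sakaue [2024] obtain regret of order $T^{2/3}$ for stationary M$^\natural$-concave rewards, a class that contains ours.

**Convex bandits.** The exponent $5/2$ is due to Lattimore [2020], and the stationary bound is due to Fokkema et al. [2024]. Linear rewards already force regret $\Omega(N\sqrt T)$ [Dani et al., 2007].

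**Techniques.** The closest idea is the one-dimensional algorithm of Bubeck et al. [2017], which plays a random point between a sample and the mean of the current distribution. Lemma 2 below is their argument. Our new observation is Lemma 3: if the random step has a very smooth law, then *one scalar* smooths all $N$ components at once. The problem becomes linear in $\tilde O(N)$ features, with negligible error.

We then apply exponential weights with linear estimates [Dani et al., 2007]. Chatterji et al. [2019] similarly use finite-dimensional approximations for kernel losses. Our determinant-based exploration is in the spirit of Awerbuch and Kleinberg [2008].

## 2 PROBLEM SETUP

### 2.1 CATEGORIZED BANDITS WITH SLATE-LEVEL FEEDBACK

List $i\in[N]$ contains the items $a_{i,1},\dots,a_{i,M}$. No list can supply more than $K$ items, so we assume $M\le K$. We also assume $MN>K$. The set of *allocations* is
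$$\mathcal Z=\Big\{z\in\{0,\dots,M\}^N:\ \textstyle\sum_i z_i=K\Big\},\qquad \log|\mathcal Z|\le r\log(N+K).$$
Allocation $z$ displays the first $z_i$ items of list $i$.

In round $t$, item $a_{i,j}$ has a reward in $[0,1]$ with mean $\mu_{t,i,j}$. The means are unknown and fixed in advance. Rewards are independent across rounds but may be dependent within a round. An instance is *stationary* if the means do not depend on $t$.

The learner knows $T$. It chooses $z_t\in\mathcal Z$ and observes only the sum of the displayed rewards. Let $S_{t,i}(j)=\sum_{l\le j}\mu_{t,i,l}$, interpolated linearly on $[0,M]$. The regret is
$$R_T=\max_{z\in\mathcal Z}\sum_{t,i}S_{t,i}(z_i)-\mathbb E\sum_{t,i}S_{t,i}(z_{t,i}).$$

The rankings are *correct* if $\mu_{t,i,1}\ge\dots\ge\mu_{t,i,M}$ for all $t$ and $i$. Equivalently, every $S_{t,i}$ is concave. In general, let $\bar S_{t,i}$ be the least concave majorant of $S_{t,i}$, and define the *ranking error*
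$$\Gamma=\sum_{t,i}\max_{0\le y\le M}\big(\bar S_{t,i}(y)-S_{t,i}(y)\big).$$
For example, transposing two adjacent items of a correct list contributes at most the difference of their means per round.

### 2.2 SEPARABLE CONCAVE BANDITS

Let $\mathcal X\subseteq[0,1]^N$ be convex and let $B\ge1$ be known. A function is *$B$-separable* if it has the form $f(x)=\sum_i f_i(x_i)$ with every $f_i$ $B$-Lipschitz on $[0,1]$. It is *$\delta$-concave* if $g-\delta\le f\le g$ on $\mathcal X$ for some concave function $g$ on $\mathcal X$.

An adversary fixes $B$-separable functions $f_1,\dots,f_T$ in advance, where $f_t$ maps $\mathcal X$ into $[0,1]$ and is $\delta_t$-concave. In round $t$ the learner plays $x_t\in\mathcal X$. It observes $Y_t\in[0,1]$, whose conditional mean is $f_t(x_t)$.

The learner competes with a finite class $\Pi$ of policies, where $|\Pi|\ge2$. At the start of round $t$, each policy $\pi$ reveals a proposal $x_t(\pi)\in\mathcal X$. The proposals are also fixed in advance, and may for instance depend on the user served in that round.

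**Lemma 1 (Reduction).** *After rewards are divided by $K$, the problem of Section 2.1 reduces to this one with $B=1$, $\mathcal X=\{x\in[0,1]^N:M\sum_ix_i=K\}$ and $\sum_t\delta_t\le\Gamma/K$. An allocation $z$ corresponds to the point $z/M$.*

Throughout, $\tilde O$ and $\tilde\Theta$ hide factors that are polylogarithmic in $N,K,B,T$.

## 3 REGRET MINIMIZATION

### 3.1 SMOOTHING ALONG A RAY

Fix an integer $k\ge2$. Let $\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1]$, and put
$$U=\exp\Big(-\frac{\xi_1+\dots+\xi_k}{8k}\Big)\in[7/8,1],\qquad u=\mathbb EU.$$
Given a centre $c\in\mathcal X$, to *play $x$ smoothly* means to play $c+U(x-c)$ with a fresh copy of $U$. This point lies in $\mathcal X$ by convexity. The resulting mean reward is
$$F(x)=\mathbb E f\big(c+U(x-c)\big).$$

Smoothing has two properties. First, it preserves a constant fraction of the regret.

**Lemma 2.** *Let $f$ be $\delta$-concave, and let $p$ be a finitely supported distribution on $\mathcal X$ with mean $c$. For every $x\in\mathcal X$,*
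$$u\big(f(x)-\mathbb E_pF\big)\le F(x)-\mathbb E_pF+\delta .$$

Second, it makes every separable function almost linear in a small set of known features.

**Lemma 3.** *Let $J=7k(k+1)$ and $D=1+2N(2J+1)$. For each $c\in\mathcal X$ there is an explicit map $\phi_c:\mathcal X\to[-1,1]^D$ with the following properties. Its first entry is $1$, and each other entry depends on a single coordinate of $x$. For every $B$-separable $f$ with $f(c)\in[0,1]$, there is a vector $\theta$ such that*
$$\|\theta\|_2\le2B\sqrt D,\qquad \sup_{x\in\mathcal X}|F(x)-\theta^\top\phi_c(x)|\le BDe^{-k}.$$

The features are trigonometric functions of $\log|x_i-c_i|$. On that scale, multiplication by $U$ acts as the same convolution in every coordinate. The error is exponentially small in $k$, while $D=O(Nk^2)$.

From now on, $k=\lceil\log(5BT^3)\rceil$.

### 3.2 ALGORITHM AND REGRET BOUND

Set $H=7kD$, $\lambda=e^{-2k}$ and $\eta=\sqrt{\log|\Pi|/(HT)}$. If $\eta H>1$, the bound of Theorem 1 exceeds $T$ and the learner may play arbitrarily. Otherwise it runs the following algorithm.

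**Algorithm 1.** Let $p_1$ be uniform on $\Pi$. In round $t$:

1. Set $c=\sum_\pi p_t(\pi)x_t(\pi)$, $\phi_\pi=\phi_c(x_t(\pi))$ and $w=p_t$.
2. Compute
$$W=\sum_\pi w(\pi),\qquad q=w/W,\qquad V=\lambda I+\sum_\pi w(\pi)\phi_\pi\phi_\pi^\top,$$
and write $\kappa(\pi,\pi')=\phi_\pi^\top V^{-1}\phi_{\pi'}$. Call $\pi$ *heavy* if $\kappa(\pi,\pi)>1/(2\eta)$. Call it *safe* if $\max_{\pi'}|\kappa(\pi,\pi')|\le1/(2\eta)$. Collect the following policies.
   - (a) For each row $a^\top$ of a $D\times D$ matrix $A$ with $A^\top A=V^{-1}$, a maximizer of $|a^\top\phi_\pi|$.
   - (b) $2HT^3$ independent draws from $q$ and, for each draw $\pi$, a maximizer of $|\kappa(\pi,\cdot)|$.

   If some collected policy is heavy, choose one, add $\eta$ to its weight in $w$, and repeat Step 2.
3. Draw $\pi_t\sim q$, play $x_t(\pi_t)$ smoothly, and observe $Y_t$.
4. Set $\hat F_t(\pi)=WY_t\,\kappa(\pi,\pi_t)\,\mathbb 1\{\pi_t\text{ is safe}\}$ and $p_{t+1}(\pi)\propto p_t(\pi)e^{\eta\hat F_t(\pi)}$.

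Step 2 builds the exploration distribution using only linear optimization over the features. This is what allows an efficient implementation for ranked lists.

**Theorem 1.** *In the setting of Section 2.2, Algorithm 1 satisfies, for every $\pi^*\in\Pi$,*
$$\sum_t f_t(x_t(\pi^*))-\mathbb E\sum_tY_t\ \le\ 3\sqrt{HT\log|\Pi|}+5+\frac87\sum_t\delta_t,$$
*where $H=O(N\log^3(2BT))$. The algorithm does not need to know the $\delta_t$.*

Up to logarithms, this is the classical bound for competing with $\Pi$ in a bandit with only $N$ arms [Auer et al., 2002].

**Corollary 1 (Separable concave bandits).** *Let $\mathcal X$ have affine dimension $d\ge1$, and let the $f_t$ be $B$-separable and concave on $\mathcal X$. There is an algorithm whose regret against the best fixed point is $O(\sqrt{NdT}\log^2(2NBT))$, and hence $\tilde O(N\sqrt T)$.*

The corollary covers, for example, network flow with Lipschitz convex edge costs when only the total cost is observed. It makes no claim about running time.

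**Corollary 2 (Ranked lists).** *In the setting of Section 2.1, Algorithm 1 with $\Pi=\mathcal Z$ has*
$$R_T\le O\Big(K\sqrt{NrT\log(N+K)}\,\log^{3/2}(2T)\Big)+\tfrac87\,\Gamma .$$
*It runs in time polynomial in $N,K,T$, counting real arithmetic, elementary functions and uniform draws at unit cost.*

### 3.3 STATIONARY REWARDS WITH SMALL VARIANCE

If the items have independent rewards, the total reward has variance at most $K/4$. Corollary 2 does not exploit this. Suppose more generally that the total reward of every allocation has variance at most $\sigma^2$, where $\sigma$ is known. Put $s=\sigma/K$ and work in the scaled problem of Lemma 1. The next algorithm runs phased elimination [Lattimore and Szepesvári, 2020] on the smoothed reward, and moves the centre after each epoch.

**Algorithm 2.** Choose any $c\in\mathcal X$. For epochs $e=0,1,\dots$, until $T$ rounds have been played:

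1. Set $\mathcal A=\mathcal Z$ and $\phi=\phi_c$.
2. For $\Delta=1,\frac12,\dots,2^{-e}$, run the following phase.
   - Choose a distribution $\nu$ on $\mathcal A$ such that, with $V=\mathbb E_\nu\phi\phi^\top$, every $z\in\mathcal A$ has $\phi(z)\in\operatorname{range}V$ and $\phi(z)^\top V^+\phi(z)\le D$. The Kiefer–Wolfowitz theorem guarantees that one exists.
   - In one *trial*, draw $Z,Z'\sim\nu$ independently, play each smoothly, and observe $Y,Y'$. Record $\phi(z)^\top V^+\phi(Z)(Y-Y')$ for every $z\in\mathcal A$.
   - Let $\hat F(z)$ be the median of $\lceil8\log(|\mathcal Z|T^2)\rceil$ averages, each over $\lceil2^{14}D(s^2+\Delta)/\Delta^2\rceil$ new trials.
   - Keep the $z\in\mathcal A$ with $\hat F(z)\ge\max_{\mathcal A}\hat F-\Delta/4$.
3. Take any $z\in\mathcal A$ and replace $c$ by $c+u(z-c)$.

**Theorem 2.** *On stationary instances with correct rankings and slate variance at most $\sigma^2$, Algorithm 2 has*
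$$R_T=\tilde O\big(\sigma\sqrt{NrT}+KNr\big).$$

We do not claim that Algorithm 2 is efficient.

### 3.4 LOWER BOUNDS

**Theorem 3.** *Suppose that $MN\ge2K$. There is an absolute constant $c_0>0$ such that every algorithm has a stationary instance with correct rankings on which*
$$R_T\ge c_0\min\Big\{KT,\ K\sqrt{NrT/\log(2KT)}\Big\}.$$
*It also has such an instance, with rewards independent across items, on which*
$$R_T\ge c_0\min\Big\{KT,\ \sqrt{KNrT/\log(2KT)}\Big\}.$$

Regret never exceeds $KT$. Thus, for correct rankings and $MN\ge2K$, Corollary 2 is optimal up to logarithms at every horizon. Theorem 2 is optimal up to logarithms for independent rewards once $T\ge KNr$.

## 4 IMPERFECT RANKINGS

Corollary 2 pays for ranking errors linearly, with a coefficient that does not grow with $N$. The next theorem shows that this cost is unavoidable until it becomes better to stop relying on the rankings. Both the learner and the benchmark are still restricted to allocations.

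**Theorem 4.** *Let $M=K$, $N\ge2$ and $T\ge NK^3$. Over all instances whose ranking error is at most a known number $\Gamma_0$, the minimax regret is*
$$\tilde\Theta\Big(K\sqrt{NrT}+\min\big\{\Gamma_0,\ K\sqrt{NKT}\big\}\Big).$$

In this regime, and for $K\ge N$, correct rankings reduce the regret against the best allocation by a factor of $\sqrt{K/N}$, up to logarithms.

## 5 CONCLUSION

We determined, up to logarithms, the minimax regret of aggregating correctly ranked lists from slate-level feedback. The proof reduces separable concave bandits to linear bandits of nearly the same dimension. Three questions remain open here: the exact logarithmic factors, an efficient algorithm for general convex domains, and rewards whose terms involve several categories at once.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
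- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- N. Chatterji, A. Pacchiano and P. Bartlett. Online learning with kernel losses. *ICML*, 2019.
- S. R. Chowdhury, G. Sinha, N. Natarajan and A. Sharma. Combinatorial categorized bandits with expert rankings. *UAI*, 2023.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.
- H. Fokkema, D. van der Hoeven, T. Lattimore and J. Mayo. Online Newton method for bandit convex optimisation. *COLT*, 2024.
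- A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering and M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
- M. Jedor, J. Louëdec and V. Perchet. Categorized bandits. *NeurIPS*, 2019.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Math. Stat. Learn.*, 2020.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Oki and S. Sakaue. No-regret M$^\natural$-concave function maximization. *NeurIPS*, 2024.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

## A PROOFS

### A.1 THE REDUCTION AND THE SMOOTHING LEMMAS

**Proof of Lemma 1.** Put $f_t(x)=\sum_iS_{t,i}(Mx_i)/K$. Its components are $1$-Lipschitz because $M\le K$. The concave functions $g_t(x)=\sum_i\bar S_{t,i}(Mx_i)/K$ give the bound on $\sum_t\delta_t$.

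To play $x\in\mathcal X$, use systematic rounding. Let $P_i=M(x_1+\dots+x_i)$, draw $\zeta$ uniformly from $[0,1)$, and set
$$z_i=\lfloor P_i+\zeta\rfloor-\lfloor P_{i-1}+\zeta\rfloor .$$
Then $\sum_iz_i=K$, $z_i\in\{\lfloor Mx_i\rfloor,\lceil Mx_i\rceil\}$ and $\mathbb Ez_i=Mx_i$. Since $S_{t,i}$ is linear between consecutive integers, the total reward divided by $K$ has mean $f_t(x)$. It also lies in $[0,1]$. ∎

**Proof of Lemma 2.** Let $g$ be concave with $g-\delta\le f\le g$. If $X\sim p$ is independent of $U$, then $c+U(X-c)$ has mean $c$. Jensen's inequality gives $\mathbb E_pF\le g(c)$. Hence
$$F(x)\ge(1-u)g(c)+ug(x)-\delta\ge(1-u)\mathbb E_pF+uf(x)-\delta .$$
Subtract $\mathbb E_pF$ from both sides. ∎

**Proof of Lemma 3.** Let $\omega_j=2\pi j/(k+1)$. Besides the constant $1$, the features are the functions
$$\cos(\omega_j\log|x_i-c_i|)\quad(0\le j\le J),\qquad \sin(\omega_j\log|x_i-c_i|)\quad(1\le j\le J),$$
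for each $i\in[N]$ and each sign $\epsilon\in\{-1,1\}$. Each is set to zero unless $\epsilon(x_i-c_i)\ge e^{-k}$. This gives $D$ features.

Extend $f_i$ to $\mathbb R$ by constants, so that it remains $B$-Lipschitz. Then
$$F(x)=f(c)+\sum_iG_i(x_i-c_i),\qquad G_i(v)=\mathbb Ef_i(c_i+Uv)-f_i(c_i).$$
If $|v|<e^{-k}$, then $|G_i(v)|\le Be^{-k}$, and we approximate $G_i(v)$ by zero.

Otherwise $v=\epsilon e^y$ for a sign $\epsilon$ and some $y\in[-k,0]$. Let $h$ be the function of period $k+1$ that equals $f_i(c_i+\epsilon e^y)-f_i(c_i)$ for $y\in(-k-1,0]$. Then $|h|\le B$. Define $\bar h(y)=\mathbb Eh(y+\log U)$. Since $\log U\in[-1/8,0]$, we have $G_i(\epsilon e^y)=\bar h(y)$ for all $y\in[-k,0]$.

The function $\bar h$ is periodic. It is continuous because $\log U$ has a density. Its $j$th Fourier coefficient has modulus at most $B\,|\mathbb Ee^{\mathrm i\omega_j\log U}|$. For $j\ne0$, independence of the $\xi_l$ gives
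$$\big|\mathbb Ee^{\mathrm i\omega_j\log U}\big|\le\Big(\frac{16k}{|\omega_j|}\Big)^k=\Big(\frac{8k(k+1)}{\pi|j|}\Big)^k\le\Big(\frac{J}{e|j|}\Big)^k .$$
As $k\ge2$, the Fourier series converges absolutely to $\bar h$. Truncating it to $|j|\le J$ causes a uniform error of at most
$$2Be^{-k}\sum_{j>J}(J/j)^2\le2BJe^{-k}.$$

The real coefficients of the truncated series are at most $2B$ in absolute value. Together with $f(c)$, they form $\theta$. Summing over $i$, the error is at most $2NJBe^{-k}\le BDe^{-k}$. ∎

### A.2 REGRET UPPER BOUND OF ALGORITHM 1

**Proof of Theorem 1.** We may assume $\eta H\le1$, that is, $H\log|\Pi|\le T$. This implies $D\le T$ and $1/\eta\le2T$. Let $F_t(\pi)\in[0,1]$ be the mean reward of playing $x_t(\pi)$ smoothly in round $t$. Fix a round and condition on all earlier rounds.

*Step 2 makes fewer than $H$ additions.* Each addition multiplies $\det V$ by $1+\eta\kappa(\pi,\pi)>3/2$. After $H$ additions we would have $W\le2$. This gives $\operatorname{tr}V\le3D$ and hence $\det V\le3^D$. On the other hand, since $k\ge2$,
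$$\det V\ge\lambda^D(3/2)^H=\big(e^{-2}(3/2)^7\big)^{kD}>3^D .$$
This is a contradiction. Thus Step 2 runs at most $H$ times, and $W\le1+\eta H\le2$.

*The state at the end of Step 2.* No policy collected in (a) is heavy. Hence $(a^\top\phi_\pi)^2\le1/(2\eta)$ for every row of $A$ and every $\pi$. Summing over the rows and applying Cauchy–Schwarz,
$$|\kappa(\pi,\pi')|\le D/(2\eta)\le T^2\qquad\text{for all }\pi,\pi'.\tag{1}$$

If a policy drawn in (b) is unsafe, Cauchy–Schwarz shows that either it or its maximizer is heavy. So a pass in which the unsafe policies have $q$-mass $v$ is the last pass with probability at most $(1-v)^{2HT^3}$. We have $v(1-v)^n\le1/n$ for all $v\in[0,1]$. Summing over at most $H$ passes gives
$$\Pr(\pi_t\text{ is unsafe})\le1/(2T^3).\tag{2}$$

*Bias.* By Lemma 3, $F_t(\pi)=\theta^\top\phi_\pi+\rho(\pi)$ with $|\rho|\le\varepsilon:=BDe^{-k}$. Given the outcome of Step 2, the mean of $WY_t\kappa(\pi,\pi_t)$ is
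$$\sum_{\pi'}w(\pi')F_t(\pi')\kappa(\pi,\pi')=\theta^\top\phi_\pi-\lambda\phi_\pi^\top V^{-1}\theta+\sum_{\pi'}w(\pi')\rho(\pi')\kappa(\pi,\pi').$$
By (1) and $V\succeq\lambda I$, the second term on the right has modulus at most $T\sqrt\lambda\,\|\theta\|_2$. Also $\sum_{\pi'}w(\pi')\kappa(\pi,\pi')^2\le\kappa(\pi,\pi)$, so the third term has modulus at most $\sqrt2\,\varepsilon T$. The mean therefore differs from $F_t(\pi)$ by at most
$$\varepsilon+2BT\sqrt D\,e^{-k}+\sqrt2\,\varepsilon T\le5BT^2e^{-k}\le1/T .$$
By (1) and (2), the safety indicator changes the mean by at most another $1/T$. Hence
$$|\mathbb E\hat F_t(\pi)-F_t(\pi)|\le2/T\qquad\text{for all }\pi.\tag{3}$$

*Second moment.* Since $p_t\le w$, we have $\sum_\pi p_t(\pi)\kappa(\pi,\pi_t)^2\le\kappa(\pi_t,\pi_t)$. Given the outcome of Step 2, the mean of $\kappa(\pi_t,\pi_t)$ is $\operatorname{tr}(V^{-1}(V-\lambda I))/W\le D/W$. Hence
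$$\mathbb E\langle p_t,\hat F_t^2\rangle\le2D.\tag{4}$$

*Regret.* The safety indicator ensures $|\eta\hat F_t|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the standard analysis of exponential weights gives
$$\sum_t\big(\hat F_t(\pi^*)-\langle p_t,\hat F_t\rangle\big)\le\frac{\log|\Pi|}{\eta}+\eta\sum_t\langle p_t,\hat F_t^2\rangle .$$
Take expectations and apply (3), (4) and Lemma 2. Since $u\ge7/8$,
$$\mathbb E\sum_t\big(f_t(x_t(\pi^*))-\langle p_t,F_t\rangle\big)\le\frac87\Big(\frac{\log|\Pi|}\eta+2\eta DT+4+\sum_t\delta_t\Big).$$

The mean reward actually collected in round $t$ is
$$\langle q,F_t\rangle\ge\langle p_t,F_t\rangle/W\ge\langle p_t,F_t\rangle-\eta H .$$
Finally, $\log|\Pi|/\eta=\eta HT=\sqrt{HT\log|\Pi|}$ and $2D\le H/7$. Combining these bounds proves the theorem. ∎

**Proof of Corollary 1.** By the volume bound, $\mathcal X$ contains an $\ell_\infty$-net of radius $1/(NBT)$ with at most $(3NBT)^d$ points. Use these points as constant policies. Replacing any comparator by its nearest net point costs at most $1$ over all rounds. ∎

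**Proof of Corollary 2.** The regret bound follows from Lemma 1, Theorem 1 and the bound on $|\mathcal Z|$.

For the running time, note that every linear function of the features is separable in $z$. In particular each $\hat F_t$ is separable, so
$$p_t(z)\propto\mathbb 1\Big\{\sum_iz_i=K\Big\}\prod_iv_{t,i}(z_i)$$
for explicit tables $v_{t,i}$. Use dynamic programming over the list index and the number of slots already filled. In polynomial time, it samples from $p_t$ and computes all marginals of one or two coordinates. These marginals determine $c$ and $\mathbb E_{p_t}\phi\phi^\top$.

The same recursion, with maxima in place of sums, maximizes any linear function of the features. The absolute values in Step 2 are handled by trying both signs. Finally, $w-p_t$ has fewer than $H$ atoms, which are stored explicitly. ∎

### A.3 REGRET UPPER BOUND OF ALGORITHM 2

**Proof of Theorem 2.** Let $f$ be the scaled mean reward, which is concave. Let $z^*$ be an optimal allocation and $f^*=f(z^*)$. By the rounding in Lemma 1, $f\le f^*$ on all of $\mathcal X$. We show that, with probability at least $1-1/T$, every phase starts with
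$$f^*-f(c)\le2^{-e},\qquad z^*\in\mathcal A,\qquad f^*-F(z)\le\Delta\ \text{ for all }z\in\mathcal A.\tag{5}$$
The first condition holds for $e=0$. The other two hold at the start of each epoch.

*Accuracy of the estimates.* Assume (5). When $Z\in\mathcal A$ is played smoothly, the gap of the displayed allocation lies in $[0,1]$ and has mean at most $\Delta$. Its second moment is therefore also at most $\Delta$. Hence $\mathbb E[(Y-f^*)^2\mid Z]\le s^2+\Delta$, and likewise for $Y'$. Consequently,
$$\mathbb E[(Y-Y')^2\mid Z]\le4(s^2+\Delta).$$
Since $\mathbb E(\phi(z)^\top V^+\phi(Z))^2\le D$, each record has second moment at most $4D(s^2+\Delta)$.

The constant function is a feature. So Lemma 3 and Cauchy–Schwarz show that the mean of a record is within $(1+\sqrt D)De^{-k}$ of $F(z)-\mathbb E_\nu F$. If the phase can be completed, then $2^{14}D/\Delta\le T$, and this bias is at most $\Delta/32$.

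By Chebyshev's inequality, each average is within $\Delta/32$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound now give, with probability at least $1-T^{-2}$,
$$|\hat F(z)-F(z)+\mathbb E_\nu F|\le\Delta/16\qquad\text{for all }z\in\mathcal A.$$
At most $T$ phases are completed, so the total failure probability is at most $1/T$.

*Preservation of (5).* By concavity,
$$F(z^*)\ge f^*-(1-u)2^{-e}\ge f^*-\Delta/8 .$$
Since $F\le f^*$, the allocation $z^*$ survives the phase. Every survivor $z$ satisfies
$$F(z)\ge F(z^*)-\Delta/4-\Delta/8\ge f^*-\Delta/2 .$$
At the end of the epoch, Jensen's inequality gives $f(c+u(z-c))\ge F(z)\ge f^*-2^{-e-1}$. This proves (5).

*Regret.* Put $\ell=\log(|\mathcal Z|T^2)$. Under (5), each round of a phase has expected scaled regret at most $\Delta$. The whole phase therefore costs $O(D\ell(s^2/\Delta+1))$. Epoch $e$ needs at least $2^e$ rounds, so there are $O(\log2T)$ epochs, each with $O(\log2T)$ phases.

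Split the phases at any level $\Delta_0>0$. This gives
$$R_T/K\le1+T\Delta_0+O\Big(\frac{D\ell s^2\log2T}{\Delta_0}+D\ell\log^22T\Big).$$
Optimize over $\Delta_0$, and use $D=\tilde O(N)$ and $\ell=\tilde O(r)$. ∎

### A.4 REGRET LOWER BOUNDS

All our lower bounds use the following variant of Assouad's argument.

**Lemma 4.** *Let $\theta_1,\dots,\theta_n$ be independent Bernoulli variables with mean $\alpha\in(0,1/2]$, and put $m=\alpha n$. Suppose that each action has a vector $v\in[0,1]^n$ with $\sum_iv_i\le m$. Playing it reveals $h\,\theta^\top v$ plus fresh $\mathcal N(0,\sigma^2)$ noise. Suppose also that*
$$\mathbb E\max_v\theta^\top v\ge(1-1/e)m,\qquad h\le\frac{\sigma}{16\sqrt{\alpha T}} .$$
*Then every algorithm has expected regret at least $hmT/16$.*

**Proof.** Let $n_i=\mathbb E\sum_tv_{t,i}$, and let $n_i^b$ be the same expectation given $\theta_i=b$. Then $\sum_in_i\le mT$ and $n_i^0\le2n_i$.

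Consider the relative entropy of the history given $\theta_i=0$ with respect to the history given $\theta_i=1$. By the chain rule and convexity, it is at most $h^2n_i^0/(2\sigma^2)$. Pinsker's inequality gives
$$n_i^1\le n_i+|n_i^1-n_i^0|\le n_i+\frac{Th}{2\sigma}\sqrt{2n_i}.$$
By Cauchy–Schwarz, the learner's expected gain satisfies
$$h\alpha\sum_in_i^1\le hmT\Big(\alpha+\frac h\sigma\sqrt{\alpha T/2}\Big)\le0.55\,hmT .$$
The best action gains at least $0.63\,hmT$ in expectation. ∎

**Bounded rewards.** In the instances below, all item means lie in $[1/4,3/4]$. Add $\mathcal N(0,\tau^2)$ noise to each item, where $\tau^{-2}=32\log(64KT)$. If all items share one noise variable per round, as in Cohen et al. [2017], then $\sigma=\tau K$. If the noise variables are independent, then $\sigma=\tau\sqrt K$.

Now clip the noise to $[-1/4,1/4]$. This preserves the means and puts all rewards in $[0,1]$. The probability that clipping changes any observation is at most $2KTe^{-1/(32\tau^2)}=1/32$. The sum of the gaps in any run lies in $[0,hmT]$. Hence the lower bound $hmT/32$ remains valid after clipping.

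**Proof of Theorem 3.** Let $b=\lceil2K/N\rceil$, so that $b\le M\le K$. Take $n=N$, $\alpha=K/(bN)\le1/2$ and $m=K/b$. Note that $m\ge\max\{1,r/3\}$. Define
$$\mu_{i,j}=\tfrac12+\tfrac hb\,\theta_i\,\mathbb 1\{j\le b\},\qquad v_i=\min\{z_i,b\}/b .$$
The rankings are correct, and allocation $z$ has mean reward $K/2+h\,\theta^\top v$. Moreover,
$$\max_v\theta^\top v=\min\Big\{\sum_i\theta_i,\ m\Big\}\ge m\Big(1-\prod_i(1-\theta_i/m)\Big).$$
The right side has mean $m(1-(1-1/N)^N)\ge(1-1/e)m$.

Apply Lemma 4 with $h=\min\{b/4,\ \sigma/(16\sqrt{\alpha T})\}$. Then
$$hmT=\min\big\{KT/4,\ \sigma\sqrt{mNT}/16\big\}.$$
The two values of $\sigma$ give the two claims. ∎

### A.5 MINIMAX REGRET WITH IMPERFECT RANKINGS

**Lower bound in Theorem 4.** Theorem 3 gives the first term. If $K<2N$, the second term is at most $\sqrt2$ times the first. So assume $K\ge2N$.

Let $m=N-1$, $b=\lfloor K/m\rfloor\ge2$ and $\alpha=1/b$. Index the variables of Lemma 4 by the pairs $(i,j)\in[m]\times[b]$, so that $n=mb\ge K/2$. Set $\theta_{i,j}=0$ for all other pairs, and define
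$$\mu_{i,j}=\tfrac12+h(\theta_{i,j}-\theta_{i,j-1}),\qquad v_{i,j}=\mathbb 1\{z_i=j\}.$$
Then $S_i(j)=j/2+h\theta_{i,j}$, so the ranking error is at most $hmT$.

In each of the first $m$ lists, an allocation can stop at a position with $\theta_{i,j}=1$ whenever one exists. It takes its remaining items from list $N$. Hence
$$\mathbb E\max_v\theta^\top v=m\big(1-(1-1/b)^b\big)\ge(1-1/e)m .$$

Use shared noise and $h=\min\{1/4,\ \Gamma_0/(mT),\ \sigma/(16\sqrt{\alpha T})\}$. The regret is at least
$$\tfrac1{32}\min\big\{mT/4,\ \Gamma_0,\ \tau K\sqrt{mnT}/16\big\}.$$
Since $T\ge NK^3$, this is $\tilde\Omega(\min\{\Gamma_0,K\sqrt{NKT}\})$.

**Upper bound in Theorem 4.** If $\Gamma_0\le K\sqrt{NKT}$, use Corollary 2. It remains to achieve regret $\tilde O(K\sqrt{NKT})$ with no assumption on the rankings. We use minimax duality as in Bubeck et al. [2015], and apply the information ratio of Russo and Van Roy [2016] separately at each depth scale. Gouverneur et al. [2024] give a related chaining argument.

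Let the learner replace each scaled reward by a Bernoulli variable $Y_t$ with the same mean. It then has finitely many deterministic strategies, and the regret of each depends only on the means. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on the sequence of means.

Let $z^*$ be the best allocation for the whole sequence. In round $t$, draw $z_t$ from the posterior law of $z^*$. Put $L=\lfloor\log_2K\rfloor+1$ and
$$Z_l=\big(z_i^*\,\mathbb 1\{z_i^*\ge2^l\}\big)_{i\in[N]},\qquad 0\le l\le L .$$
Then $Z_0=z^*$, $Z_L=0$, and $Z_{l+1}$ is a function of $Z_l$. The vector $Z_l$ has at most $K/2^l$ nonzero entries. Its entropy is therefore at most $2^{-l}K\log(NK+1)$.

Fix a round and condition on the history. Write the scaled mean reward of $z$ as $\theta^\top v(z)$, where $v(z)_{i,j}=\mathbb 1\{z_i=j\}$ for $j\ge1$. Define
$$\alpha_l=\mathbb E[\theta\mid Z_l]-\mathbb E[\theta\mid Z_{l+1}],\qquad \beta_l=\mathbb E[v(z^*)\mid Z_l]-\mathbb E[v(z^*)\mid Z_{l+1}].$$
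Martingale increments are orthogonal. Hence the expected scaled regret of the round is
$$\mathbb E[\theta^\top v(z^*)]-\mathbb E[\theta]^\top\mathbb E[v(z^*)]=\sum_{l<L}\mathbb E[\alpha_l^\top\beta_l].$$

Let $C_l=\mathbb E\beta_l\beta_l^\top$. The entries of $v(z^*)$ with $j\ge2^{l+1}$ are determined by $Z_{l+1}$, so $\operatorname{rank}C_l\le N2^{l+1}$. Orthogonality also gives $C_l\preceq\mathbb Ev(z^*)v(z^*)^\top$. Moreover, $z_t$ has the law of $z^*$ and is independent of $(\theta,z^*)$. By Cauchy–Schwarz,
$$\big(\mathbb E\alpha_l^\top\beta_l\big)^2\le\mathbb E[\beta_l^\top C_l^+\beta_l]\;\mathbb E[\alpha_l^\top C_l\alpha_l]\le N2^{l+1}\,\mathbb E\big(\alpha_l^\top v(z_t)\big)^2 .$$
Pinsker's inequality bounds the last factor by a mutual information:
$$2\,\mathbb E\big(\alpha_l^\top v(z_t)\big)^2\le I(Z_l;Y_t\mid Z_{l+1},z_t)\le I\big(Z_l;(z_t,Y_t)\big).$$

By the chain rule, the expectations of the right side sum over all rounds to at most the entropy of $Z_l$. A final application of Cauchy–Schwarz bounds the Bayesian regret by
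$$K\sum_{l<L}\sqrt{N2^l\cdot T\cdot2^{-l}K\log(NK+1)}=KL\sqrt{NKT\log(NK+1)} .$$
This is $\tilde O(K\sqrt{NKT})$, as required. ∎
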